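\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbf K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ph}{p^{\mathrm{hom}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On exact semidefinite representations of convex\\
semi-infinite systems over an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
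We study semi-infinite systems
\[
\K:=\{x\in\RR^m\mid (t(x,y),u(x,y))\in C,\ \ \forall y\in[-1,1]\},
\]
where $t$ and $u$ are affine in $x$ and polynomial in $y$, and $C$ is the cone
over a convex body $B$. Constraints $\|u(x,y)\|\le t(x,y)$ are the basic
example. Suppose that $\partial B$ is nonsingular and is the whole real zero set
of a form, as it is for every polynomial norm. We prove that all these systems
are semidefinitely representable if and only if $\partial B$ has positive
curvature. In that case a sums of squares hierarchy is exact at an order which
depends only on $B$ and on the degree in $y$. No s.o.s-convexity, compactness of
$\K$ or Slater point is needed. If the curvature vanishes at one point, then some
system of degree four in $y$ has no semidefinite representation of any size.
Among the $\ell_\rho$ norms, all systems are representable exactly for
$\rho=1,2,\infty$. An example bounded by a strongly convex cubic shows that real
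zeros far away from $B$ can also prevent a representation.
\end{abstract}

\section{Introduction}

Let $B\subset\RR^n$ be a compact convex semialgebraic set with nonempty interior,
and let $C:=\{(t,u)\in\RR\times\RR^n\mid t\ge0,\ u\in tB\}$ be the cone over it.
The subject of this paper is the semi-infinite system
\begin{equation}\label{eq:K}
\K:=\{x\in\RR^m\mid w(x,y)\in C,\ \ \forall y\in S\},\qquad S:=[-1,1],
\end{equation}
where $w=(t,u)$ is affine in $x$ and polynomial of degree at most $k$ in $y$. When
$B$ is the unit ball of a norm, the constraint reads $\|u(x,y)\|\le t(x,y)$. In
general it keeps the rational curve $u/t$ inside $B$. Such systems are the
feasible sets of conic programs with one uncertain parameter, and of time-varying
conic programs with polynomial solutions of bounded degree. We ask when $\K$ is
\emph{semidefinitely representable}, that is, an affine image of the solution set
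of a linear matrix inequality.

The answer is yes if $C$ itself is defined by a linear matrix inequality, because
positive semidefinite matrix polynomials in one variable are sums of squares
(s.o.s). This fact underlies the treatment of linear semi-infinite constraints in
\cite{Papp} and of time-varying semidefinite programs in \cite{AE}; see also
\cite{KCV} for s.o.s versions of the $\ell_1$ and $\ell_2$ cones. Guo and Sun
\cite{GS} considered systems of convex polynomial inequalities. They constructed
approximate representations in general, and exact ones when $S$ is an interval and
the constraints are s.o.s-convex \cite[Remark 3.8(iv)]{GS}. If $B=\{p\ge0\}$ with
$-p$ s.o.s-convex, their result covers \eqref{eq:K} for $t\equiv1$. It leads to
the question of what property of a convex constraint makes exactness over an
interval possible.

The theory of a single constraint does not answer this. Helton and Nie
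\cite{HN09,HN10} proved that $B$ is semidefinitely representable if $\partial B$
is nonsingular and positively curved, and Scheiderer \cite{Sch25} showed that
second-order cones suffice. But the auxiliary variables of such a representation
need not depend polynomially on $y$. One can also view \eqref{eq:K} as a system of
linear inequalities indexed by $S$ and the supporting hyperplanes of $B$. For a
curved boundary this index set has dimension at least two, and such systems need
not be representable \cite{Sch18}.

Our results are the following.
\begin{enumerate}
\item[(i)] Let $\partial B$ be nonsingular and equal to the real zero set of a
form. Then all systems \eqref{eq:K} are semidefinitely representable \emph{if and
only if} $\partial B$ is positively curved (Theorem \ref{th:main}). In that case an
explicit s.o.s hierarchy is exact at an order depending only on $B$ and $k$
(Theorem \ref{th:exact}). Otherwise representability fails for $k=4$. In
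particular, s.o.s-convexity is neither necessary nor sufficient for
\eqref{eq:K} (Example \ref{ex:norm}).
\item[(ii)] The negative part holds at any boundary point with order of contact
$\rho>1$, $\rho\ne2$ (Theorem \ref{th:flat}). This settles the question for all
$\ell_\rho$ cones and power cones (Corollary \ref{cor:lp}). For rational exponents
these cones are second-order cone representable, but only the polyhedral and
quadratic ones remain representable over an interval.
\item[(iii)] Curvature alone does not suffice for general bodies. For a cap of the
epigraph of a strongly convex cubic, representability is destroyed by real points
of the cubic that lie far from the cap (Theorem \ref{th:cubic}).
\end{enumerate}

The positive result is proved in the complex domain. We extend the tangent
inequalities of $B$ to a Hermitian form, make it positive by adding equations of the
curve $u/t$, and apply the theorem of Quillen \cite{Quillen} and Catlin--D'Angelo
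\cite{CD}. The equations must have half the degree of the curve, with bounds that
survive all its degenerations. We obtain them from stable maps. The use of a
second-order remainder matrix follows \cite{HN10}. The negative results start from
the factorization theorem of \cite{GPT} and from Scheiderer's idea of rescaling a
certificate at a general point \cite{Sch18}. Sums of squares with fractional
exponents were used as an obstruction by Bodirsky, Kummer and Thom \cite{BKT}, and
the counting of forced zeros goes back to Hilbert.

Section \ref{sec:pre} collects the tools. Section \ref{sec:rep} proves the results
on $\K$, and Section \ref{sec:opt} applies them to optimization over $\K$.

\section{Notation and Preliminaries}\label{sec:pre}

We write $\RR[s]_k$ for the polynomials of degree at most $k$, $|\cdot|$ for the
Euclidean norm, and $\|h\|$ for the Euclidean norm of the coefficients of a
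polynomial $h$. Projective spaces are complex, and $\CC^n$ is the chart $z_0=1$ of
$\PP^n$. The notation $a\asymp b$ means that $a/b$ lies between two positive
constants. For semialgebraic sets and Nash functions we refer to \cite{BCR}.
Semidefinite representability is preserved by affine images, affine preimages and
finite intersections.

\begin{theorem}[\cite{CLR}]\label{th:line}
A real symmetric matrix polynomial $G(s)$ of degree at most $2k$ with $G(s)\succeq0$
for all $s\in\RR$ equals $R(s)^TR(s)$ for a real matrix polynomial $R$ of degree at
most $k$.
\end{theorem}

\begin{theorem}[\cite{Quillen,CD}]\label{th:quillen}
Let $A(z)$ be a Hermitian matrix whose entries are polynomials of bidegree $(l,l)$
in $(z,\bar z)$. If $A(z)\succ0$ for all $z\ne0$, then for some $r\in\N$ we have
$|z|^{2r}A(z)=R(z)^*R(z)$, where the entries of $R$ are forms of degree $l+r$ in $z$.
\end{theorem}

One $r$ serves for any compact set of such matrices. Indeed, those for which a given
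$r$ works form a convex cone that grows with $r$, and each $A$ is interior to a
simplex whose vertices satisfy the hypothesis.

The next lemma is the parametric form of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
Let $A_0,A_1$ be continuous Hermitian matrix functions on a compact space. Suppose
that at each point $A_1\succeq0$ and $A_0$ is positive definite on $\ker A_1$. Then
$A_0+\lambda A_1\succ0$ everywhere for large $\lambda$.
\end{lemma}
\begin{proof}
On the compact set of pairs of a point and a unit vector $v$, the open sets
$\{v^*(A_0+\lambda A_1)v>0\}$ increase with $\lambda$ and form a cover.
\end{proof}

We need the compactness theorem for stable maps, together with real structures.
Antiholomorphic involutions are called conjugation, and their fixed points are
called real.

\begin{theorem}[cf.\ {\cite[Theorem 1 and Sections 3--4]{FP}}]\label{th:stable}
Let $F_\nu:\PP^1\to\PP^n$ be real morphisms of the same positive degree. After
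passing to a subsequence, there are a complex manifold $\cD$, points $q_\nu\to q_0$
of $\cD$, a proper flat family $\pi:\cY\to\cD$ of connected nodal curves $Y_q$ of
genus zero, and a holomorphic map $U:\cY\to\PP^n$ with the following properties.
\begin{enumerate}
\item[\upshape(i)] $Y_q$ is smooth for $q$ outside a nowhere dense analytic set.
\item[\upshape(ii)] $\cY$ and $\cD$ carry conjugations compatible with $\pi$ and $U$,
the points $q_\nu$ are real, and $Y_{q_0}$ has a smooth real point.
\item[\upshape(iii)] $(Y_{q_\nu},U)$ is isomorphic to $(\PP^1,F_\nu)$, compatibly with
conjugation.
\end{enumerate}
\end{theorem}

To deduce this from \cite{FP}, mark $0,1,\infty$ and take a limit in the projective
moduli space of stable maps. Choose real coordinate hyperplanes in general position
with respect to the limit, and label their preimages. The labelled maps have a
nonsingular fine moduli space $\cD$, and a subsequence lifts to a convergent sequence
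in $\cD$. Along a further subsequence, conjugation of $\PP^1$ induces one fixed
permutation of the labels. Composing complex conjugation with this permutation gives
(ii); the marked point $0$ is smooth and real.

\begin{theorem}[\cite{GR}; {\cite[Chapter IV]{BS}}]\label{th:serre}
Let $\cJ$ be a coherent analytic sheaf on $\cD\times\PP^n$, and let $q_0\in\cD$. For
some $e\in\N$, after shrinking $\cD$ around $q_0$, the twist $\cJ(e)$ is generated by
finitely many global sections.
\end{theorem}

The last two lemmas serve for the negative results.

\begin{lemma}[cf.\ \cite{GPT,Sch18}]\label{lem:factor}
Let $\ell_\xi$, $\xi\in\Xi$, be a semialgebraic family of linear forms that are
nonnegative on a semidefinitely representable set $P$. There is a finite-dimensional
space $W$ of semialgebraic functions on $\Xi$ such that, for each $x\in P$, the
function $\xi\mapsto\ell_\xi(x)$ is a sum of squares of elements of $W$.
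\end{lemma}
\begin{proof}
Write $P=\{\psi(v)\mid A(v)\succeq0\}$ with $\psi$ and $A$ affine. By restricting to the
affine hull of the feasible set and removing the common kernel, we may assume strict
feasibility. Semidefinite duality gives
$\ell_\xi(\psi(v))=\operatorname{tr}(Z_\xi A(v))+c_\xi$ with $Z_\xi\succeq0$ and
$c_\xi\ge0$, and these can be chosen semialgebraically. The trace is the squared
Frobenius norm of $Z_\xi^{1/2}A(v)^{1/2}$. Let $W$ be spanned by $\sqrt{c_\xi}$ and the
entries of $Z_\xi^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let real functions $F_\varepsilon$ and vectors of functions $v_\varepsilon$ converge
pointwise to $F$ and $v$ as $\varepsilon\to0$, and let the entries of $v$ be linearly
independent. Suppose that there are matrices $G_\varepsilon\succeq0$ such that, at each
point, $F_\varepsilon=v_\varepsilon^TG_\varepsilon v_\varepsilon$ for all small
$\varepsilon$. Then $F=v^TGv$ for some $G\succeq0$.
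\end{lemma}
\begin{proof}
Choose finitely many points $\xi_i$ with $\sum_iv(\xi_i)v(\xi_i)^T\succeq2cI$, where
$c>0$. For small $\varepsilon$ we get
$c\operatorname{tr}G_\varepsilon\le\sum_iF_\varepsilon(\xi_i)$. Let $G$ be a limit point
of $G_\varepsilon$.
\end{proof}

\section{Exact semidefinite representations of $\K$}\label{sec:rep}

Let $n\ge2$, let $p$ be a real polynomial of degree $d$ in $n$ variables, let $\ph$ be
its homogenization, and put $X:=\{\ph=0\}\subset\PP^n$.

\begin{assumption}\label{ass}
The set $B=\{p\ge0\}$ is compact and convex with nonempty interior, the real points of
$X$ are exactly the points of $\partial B$, and $\nabla p\ne0$ on $\partial B$.
\end{assumption}

This holds for every concave $p$ that is positive somewhere and has a negative definite
leading form. In particular it holds for the unit ball of every polynomial norm
\cite{AKH}, that is, a norm whose $d$-th power is a form. Under Assumption \ref{ass},
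$X$ contains no real line. So $\partial B$ contains no segment, and
\begin{equation}\label{eq:strict}
\nabla p(b)\cdot(\tau-b)>0\qquad\text{for all }b\in\partial B,\ \tau\in B\setminus\{b\}.
\end{equation}
We call $\partial B$ \emph{positively curved} if $v^T\nabla^2p(b)v<0$ for all
$b\in\partial B$ and all $v\ne0$ orthogonal to $\nabla p(b)$.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[\upshape(i)] $\partial B$ is positively curved.
\item[\upshape(ii)] Every set $\K$ of the form \eqref{eq:K} is semidefinitely
representable.
\item[\upshape(iii)] Every set $\K$ of the form \eqref{eq:K} with $k=4$ is
semidefinitely representable.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sub:hier}--\ref{sub:flat}.

\subsection{A hierarchy of inner approximations}\label{sub:hier}

For any closed convex cone $C\subset\RR^{n+1}$, define
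\[
\cP_k(C):=\{w\in\RR[y]_k^{n+1}\mid w(S)\subset C\},\qquad
\cC_k(C):=\{w\in\RR[s]_k^{n+1}\mid w(\RR)\subset C\}.
\]
The set $\cP_k(C)$ is itself of the form \eqref{eq:K}, and every $\K$ is an affine
preimage of it. Put $\tilde w(x,s):=(1+s^2)^kw(x,2s/(1+s^2))$. Then $x\in\K$ if and only
if $\tilde w(x,\cdot)\in\cC_{2k}(C)$.

Under Assumption \ref{ass}, the linear forms
\[
\ell_b(t,u):=\nabla p(b)\cdot(u-tb),\qquad b\in\partial B,
\]
define the cone $C$ over $B$. Indeed, two of them with opposite normals force $t\ge0$,
and then the claim follows because $B$ is the intersection of its tangent half-spaces.
For $r\in\N$, let $\Sigma_{k,r}$ be the cone of sums of squares of polynomials in $(s,b)$
of degree at most $k$ in $s$ and at most $2r$ in $b$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_r:=\left\{x\in\RR^m\ \Big|\ \exists\sigma\in\Sigma_{k,r}:\
(1+|b|^2)^r\ell_b(\tilde w(x,s))=\sigma(s,b)\ \text{ on }\RR\times\partial B\right\}.
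\end{equation}
The identity is a linear condition on $x$ and the coefficients of $\sigma$. Hence
$\Lambda_r$ is semidefinitely representable, and
$\Lambda_r\subseteq\Lambda_{r+1}\subseteq\K$.

\begin{theorem}\label{th:exact}
Let Assumption \ref{ass} hold and let $\partial B$ be positively curved. For every $k$
there is $r_0=r_0(p,k)$ such that $\Lambda_r=\K$ for all $r\ge r_0$ and all systems
\eqref{eq:K} of degree at most $k$ in $y$.
\end{theorem}

Call $w=(t,u)\in\cC_{2k}(C)$ \emph{primitive} if its entries have no common complex zero.
Then $t>0$ on $\RR$. Since $u/t$ is bounded, $\deg t$ is even and is the largest degree of
an entry. So $w$ defines a real morphism $\PP^1\to\PP^n$ of degree $\deg t$ which maps
$\PP^1(\RR)$ into $B$.

Every nonzero $w\in\cC_{2k}(C)$ is a nonnegative polynomial times a primitive curve. To see
this, divide $w$ by the greatest common divisor of its entries. The quotient maps $\RR$
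into $(C\cup-C)\setminus\{0\}$, hence into one of the two halves.

\subsection{Equations of half degree}

A curve of degree $2k$ satisfies the equations $t(s)z_i-u_i(s)z_0=0$, whose squares have
too high a degree in $s$ to be useful. The following lemma is the main step. It provides
substitutes of degree $k$, with bounds that do not depend on the curve.

\begin{lemma}\label{lem:half}
Let Assumption \ref{ass} hold, let $k\in\N$, and let $E\subset X$ be a compact set without
real points. There are integers $e\ge d$ and $N$, and a constant $M$, with the following
property. For every primitive $(t,u)\in\cC_{2k}(C)$ there are
$h_1,\dots,h_N\in\CC[s,z]$, homogeneous of degree $e$ in $z=(z_0,\dots,z_n)$, such that
for all $s\in\RR$ and $\tau=u(s)/t(s)$,
\begin{align}
\|h_j(s,\cdot)\|^2&\le M\,t(s),\label{eq:h1}\\
|h_j(s,(1,\tau))|^2&\le M\,t(s)\,p(\tau),\label{eq:h2}\\
\textstyle\sum_j|h_j(s,z)|^2&\ge t(s)\,|z|^{2e}\qquad\text{whenever }[z]\in E.\label{eq:h3}
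\end{align}
\end{lemma}

By \eqref{eq:h1}, each $h_j$ has degree at most $\frac12\deg t$ in $s$.

\begin{proof}
We can raise $e$ by replacing the $h_j$ with the products $z_ih_j$, and raise $N$ by adding
zeros. So it suffices to show that every sequence $w_\nu=(t_\nu,u_\nu)$ of primitive curves
has a subsequence with common $e,N,M$. We may assume that all $w_\nu$ have the same degree,
which we rename $2k$. If $k=0$, a fixed multiple of the forms
$\sqrt t\,(z_i-\tau_iz_0)$ works, since $E\cap B=\emptyset$. Let $k\ge1$, apply Theorem
\ref{th:stable}, and put $Y:=Y_{q_0}$. We shrink $\cD$ and discard finitely many $\nu$
without further notice.

\smallskip\noindent\emph{Step 1. The limit curve.}
Conjugation acts on the dual tree of $Y$ and fixes the component through a smooth real
point. Hence the invariant components $Y_v$ form a connected subcurve $Y'$. They meet at
real nodes, so each has a circle of real points. These circles make up $Y(\RR)$, since an
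involution of a tree with a fixed vertex reverses no edge. The rest of $Y$ consists of
trees, each attached to one $Y_v$ at a nonreal point. Let $Y^v$ be the union of $Y_v$ and
the trees of this kind attached to it.

Through each smooth real point of $Y$ passes a local section of $\pi$ that commutes with
conjugation. So this point is a limit of real points of the $Y_{q_\nu}$, and therefore
$U(Y(\RR))\subset B$. The cross ratio with three such sections through $Y_v$ defines a
holomorphic map $y_v:\cY\to\PP^1$ that commutes with conjugation. It is an isomorphism on
$Y_v$ and on every smooth fibre, and it is constant on each connected component of
$Y\setminus Y_v$.

\smallskip\noindent\emph{Step 2. Polynomials bounded by $\sqrt{t_\nu}$.}
Let $\Gamma\subset\CC\setminus\RR$ be the complement in $\PP^1$ of a thin open symmetric band
around $\PP^1(\RR)$. We take the band so thin that, on each $Y_v$, its closure contains no
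nonreal node and no zero of $z_0\circ U$. The compact sets $y_v^{-1}(\Gamma)\cap Y$ are
disjoint, and the same then holds on nearby fibres. A general linear form close to $z_0$ has
exactly $\deg(U|_{Y^v})$ zeros in $y_v^{-1}(\Gamma)\cap Y$. They are simple and lie at smooth
points, so they persist on nearby fibres. By Rouch\'e's theorem, $t_\nu$ has the same number
of zeros in $y_v^{-1}(\Gamma)\cap Y_{q_\nu}$. These come in conjugate pairs. Thus
\[
\deg(U|_{Y^v})=2k_v,\qquad \textstyle\sum_vk_v=k,
\]
for some integers $k_v$, and all zeros of $t_\nu$ are accounted for.

For each $v$, select the $k_v$ zeros with $\operatorname{Im}y_v>0$ in $y_v^{-1}(\Gamma)$.
Let $T_{\nu,v}$ be the monic polynomial whose roots are their $y_v$-coordinates. Let
$T_\nu\in\CC[s]$ have all the selected zeros as its roots, scaled so that $|T_\nu|^2=t_\nu$
on $\RR$. Put
\[
Q:=\bigotimes_v\CC[y]_{k_v},\qquad L:=\bigotimes_vy_v^*\cO(k_v).
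\]
Each $f\in Q$ defines a section of the line bundle $L$ on $\cY$. Let $|f|_L$ be its pointwise
Fubini--Study norm. On $Y_{q_\nu}=\PP^1$, the function
$\iota_\nu(f):=T_\nu\cdot f/\bigotimes_vT_{\nu,v}$ is a polynomial in $s$. As the roots of
$T_{\nu,v}$ stay in $\Gamma$, we have
\begin{equation}\label{eq:compare}
|\iota_\nu(f)(s)|\asymp\sqrt{t_\nu(s)}\;|f|_L(s)\qquad(s\in\RR),
\end{equation}
with constants independent of $\nu$, $f$ and $s$.

\smallskip\noindent\emph{Step 3. The sheaf of equations.}
Let $Z\subset\cY$ be the complex subspace defined by $\ph\circ U$. Since $\pi$ is proper, $Z$
has an open and closed subspace $V$ such that $V\cap Y$ is the union of those connected
components of $Z\cap Y$ which contain a real point. Then $V=Z$ near $Y(\RR)$, and $V\cap Y$ is
invariant under conjugation. Let $\Phi:=(\pi,U):V\to\cD\times\PP^n$, and define
\[
\cJ:=\ker\big(Q\otimes\cO_{\cD\times\PP^n}\longrightarrow\Phi_*(L|_V)\big).
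\]
This sheaf is coherent by Grauert's direct image theorem \cite[Chapter III]{BS}. We claim:
\begin{quote}
$(*)$\quad For every $\xi\in E$ there is a germ of $\cJ$ at $(q_0,\xi)$ whose value in $Q$, as a
section of $L$, has no zero on $Y(\RR)$.
\end{quote}

\noindent\emph{Step 4. A multiplicity bound.}
Let $A$ be a component of $Y$ on which $U$ is not constant, and let $x\in A$. Denote by
$\mu(A,x)$ the least order of vanishing at $x$ of $\alpha\circ U|_A$, over linear forms $\alpha$
that vanish at $U(x)$. Let $\mu_v(\xi)$ be the sum of $\mu(A,x)$ over all such $A\subset Y^v$ and
all $x\in A\cap V$ with $U(x)=\xi$. We show that
\begin{equation}\label{eq:mult}
\mu_v(\xi)\le k_v\qquad(\xi\in E).
\end{equation}
By symmetry $\mu_v(\xi)=\mu_v(\bar\xi)$. So it is enough to prove that each $A$ contributes at
most $\deg(U|_A)$ to $\mu_v(\xi)+\mu_v(\bar\xi)$. Let $\mathfrak l$ be the line through the
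distinct points $\xi$ and $\bar\xi$.

If $U(A)\ne\mathfrak l$, count the zeros on $A$ of a linear form that vanishes on $\mathfrak l$
but not on $U(A)$. This gives the bound.

If $U(A)=\mathfrak l$, then $A\cap Z$ is finite, because the real line $\mathfrak l$ is not
contained in $X$. A nonreal point $x\in A\cap V$ is joined within $Z\cap Y$ to a real point. So
$x$ is a node, and the subtree of $Y$ attached to $A$ at $x$ contains a real point. This is
impossible if $A\subset Y'$. If $A\not\subset Y'$, it holds for just one $x$, since $Y'$ is
connected. Hence at most one point of $A$ contributes, and it contributes at most
$\deg(U|_A)$. This proves \eqref{eq:mult}.

\smallskip\noindent\emph{Step 5. Proof of $(*)$.}
Choose a general linear form $\alpha$ vanishing at $\xi$ and a linear form $\beta$ not vanishing
there. Put $\zeta:=\alpha/\beta$. The fibre $\Phi^{-1}(q_0,\xi)$ is a union of connected components
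$c$ of $U^{-1}(\xi)\cap Y$. Such a $c$ has no real point. It therefore lies in a single $Y^v$, and
$y_v$ has a constant nonreal value on it. Let $\mu_c$ be the sum of the $\mu(A,x)$ with $x\in c$.
Then $\sum_{c\subset Y^v}\mu_c=\mu_v(\xi)$.

By the choice of $\alpha$, the set $c$ is a compact connected component of the fibre of
$(\pi,\zeta\circ U)$ over $(q_0,0)$. So it has a small neighbourhood $W_c$ in $\cY$ that is mapped
properly to the product of $\cD$ and a disc, with fibre $c$ over $(q_0,0)$. On $W_c\cap Y$, the
function $\zeta\circ U$ takes a general small value exactly $\mu_c$ times, simply and at smooth
points. Hence it has degree $\mu_c$ on $W_c\cap Y_q$ for every nearby smooth fibre. For these $q$,
set
\[
P_c(y;q,\zeta):=\prod_{x}\big(y-y_v(x)\big),
\]
where $x$ runs, with multiplicity, over the points of $W_c\cap Y_q$ at which $\zeta\circ U$ takes
the value $\zeta$. The coefficients of $P_c$ are holomorphic and bounded. By Riemann's extension
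theorem they extend to a neighbourhood of $(q_0,0)$. By continuity,
\[
P_c(y_v;\pi,\zeta\circ U)=0\ \text{ on }W_c,\qquad P_c(y;q_0,0)=(y-y_v(c))^{\mu_c}.
\]
In view of \eqref{eq:mult}, we may form the germ
\[
\bigotimes_v\Big((y-\mathrm i)^{k_v-\mu_v(\xi)}\prod_{c\subset Y^v}P_c(y;q,\zeta)\Big)
\]
of $Q\otimes\cO_{\cD\times\PP^n}$. Its pullback to the reduced space $\cY$ vanishes identically near
every $c$, so it belongs to $\cJ$. At $(q_0,\xi)$ its $v$-th factor has degree exactly $k_v$ and no
real root. Since each $y_v$ maps $Y(\RR)$ into $\PP^1(\RR)$, this proves $(*)$.

\smallskip\noindent\emph{Step 6. Conclusion.}
By Theorem \ref{th:serre}, some $\cJ(e)$ is generated by sections $f_1,\dots,f_N$. Each $f_j(q,z)$
is a $Q$-valued form of degree $e$ in $z$, holomorphic in $q$. For the curve $w_\nu$ put
$h_j:=\iota_\nu(f_j(q_\nu,z))$. Then \eqref{eq:h1} follows from \eqref{eq:compare}.

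The real points of $Y_{q_\nu}$ lie in any given neighbourhood of the compact set $Y(\RR)$ for large
$\nu$. Near $Y(\RR)$, the pullback of $f_j$ belongs to the ideal generated by $p\circ U$, because
$V=Z$ there. Hence $|h_j(s,(1,\tau))|\le\mathrm{const}\cdot\sqrt{t_\nu(s)}\,p(\tau)$. This gives
\eqref{eq:h2}, as $p$ is bounded on $B$. Finally, $(*)$ shows that $\sum_j|f_j(q_0,z)|_L^2$ is
positive on $Y(\RR)$ for $[z]\in E$. Compactness and \eqref{eq:compare} give \eqref{eq:h3}, after
all $h_j$ are multiplied by a constant independent of $\nu$.
\end{proof}

\subsection{Positively curved case}

\begin{proof}[Proof of Theorem \ref{th:exact}]
We look for $r$ such that, for each primitive $w$ of degree $2k'\le2k$, the function
$(1+|b|^2)^r\ell_b(w(s))$ agrees on $\RR\times\partial B$ with an element of $\Sigma_{k',r}$. This
suffices, since a nonnegative polynomial in $s$ is a sum of squares.

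\smallskip\noindent\emph{Step 1. Secants through conjugate points.}
For $a,a'\in\CC^n$ define the polynomial
\[
H_\tau(a,a'):=p(a)+(\tau-a)\cdot\int_0^1\nabla p\big(a+\lambda(a'-a)\big)\,d\lambda .
\]
It is affine in $\tau$ and symmetric in $a,a'$, and it equals $p(\tau)$ when $a=\tau$ or $a'=\tau$.
Expanding in powers of $a-\tau$ and $a'-\tau$, we obtain
\begin{equation}\label{eq:secant}
H_\tau(a,a')=p(\tau)+\sum_{i,j=1}^nc_{ij}(\tau,a,a')\,(a_i-\tau_i)(a'_j-\tau_j),
\end{equation}
with real polynomials $c_{ij}$ of degree at most $d-2$ and
$c_{ij}(\tau,a,a')=c_{ji}(\tau,a',a)$. Taylor expansion at $a=a'=\tau$ shows that
$(c_{ij}(\tau,\tau,\tau))=-\frac12\nabla^2p(\tau)$. Note that $H_\tau(a,\bar a)$ is real, and that
$H_\tau(b,b)=\ell_b(1,\tau)$ for $b\in\partial B$.

For $\tau\in B$, let $\omega=\omega_\tau(z)$ be the column of linear forms
\[
\omega_0:=\sqrt{p(\tau)}\,z_0,\qquad\omega_i:=z_i-\tau_iz_0\quad(1\le i\le n).
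\]
For $z\ne0$, it vanishes exactly when $\tau\in\partial B$ and $[z]=\tau$. By \eqref{eq:secant}, at
$z=(1,a)$ we have $H_\tau(a,\bar a)=\omega^*A(\tau,a)\,\omega$, where $A$ is Hermitian and
\begin{equation}\label{eq:A}
A(\tau,\tau)=\operatorname{diag}\big(1,-\tfrac12\nabla^2p(\tau)\big).
\end{equation}
Expanding $\ph$ in $z_0,\omega_1,\dots,\omega_n$ gives $\ph=P\omega$. Here $P=P_\tau(z)$ is a row of
forms of degree $d-1$, continuous in $\tau$, with $P_\tau(1,\tau)=(0,\nabla p(\tau))$ for
$\tau\in\partial B$.

By positive curvature and Lemma \ref{lem:finsler}, some $A+\lambda P^*P$ is positive definite at all
pairs $(\tau,a)$ with $a=\tau\in\partial B$, and hence near them. Near these pairs,
$H_\tau(a,\bar a)>0$ if $p(a)=0$ and $a\ne\tau$. Near the other points of $B\times\partial B$ we have
$H_\tau(a,\bar a)>0$ by \eqref{eq:strict}. So $\partial B$ has an open neighbourhood
$\mathcal U\subset\CC^n$ such that
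\begin{equation}\label{eq:near}
H_\tau(a,\bar a)>0\qquad\text{for all }\tau\in B,\ a\in X\cap\mathcal U,\ a\ne\tau.
\end{equation}
By Assumption \ref{ass}, the compact set $E:=X\setminus\mathcal U$ has no real points. Take $e,N,M$
from Lemma \ref{lem:half}, and put $D:=e+2$.

\smallskip\noindent\emph{Step 2. A compact family of positive matrices.}
Let $w=(t,u)$ be primitive, $s\in\RR$ and $\tau=u(s)/t(s)$. Expand $h_j(s,\cdot)/\sqrt{t(s)}$ in
$z_0,\omega_1,\dots,\omega_n$. By \eqref{eq:h2}, the coefficient of $z_0^e$ has modulus at most
$\sqrt{Mp(\tau)}$. Together with \eqref{eq:h1}, this gives
\begin{equation}\label{eq:rows}
h_j(s,z)=\sqrt{t(s)}\;R_j(z)\,\omega_\tau(z),
\end{equation}
where $R_j$ is a row of forms of degree $e-1$ whose coefficients are bounded by a constant $M'$
independent of $w$ and $s$. Let $\Pi$ be the set of all tuples $(\tau,R_1,\dots,R_N)$ with $\tau\in B$,
with coefficients bounded by $M'$, and with $\sum_j|R_j\omega|^2\ge|z|^{2e}$ over $E$. It is compact.
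By \eqref{eq:h3}, it contains every tuple arising in \eqref{eq:rows}.

The form $\chi(z):=|z|^4-|z_0^2+\dots+z_n^2|^2$ is nonnegative and vanishes exactly when $[z]$ is real.
For each tuple in $\Pi$ define
\begin{align*}
A_0(z)&:=|z_0|^{2D-2}A\big(\tau,(z_1,\dots,z_n)/z_0\big),\\
A_1(z)&:=|z|^{2D-2d}P^*P+\chi(z)\sum_jR_j^*R_j+|z|^{2D-4}\big(|\omega|^2I-\omega\omega^*\big).
\end{align*}
These are Hermitian polynomial matrices of bidegree $(D-1,D-1)$, and all summands of $A_1$ are positive
semidefinite. We check that $A_0$ is positive definite on $\ker A_1$ for $z\ne0$.

If $\omega=0$, then $[z]=\tau\in\partial B$ and $\ker A_1\subset\ker P$. The claim follows from
\eqref{eq:A} and positive curvature. If $\omega\ne0$, the last summand shows that
$\ker A_1\subset\CC\omega$. Suppose that $\omega\in\ker A_1$. Then $\ph(z)=0$ and
$\chi(z)\sum_j|R_j\omega|^2=0$. So $[z]\in X\setminus E=X\cap\mathcal U$. Moreover $[z]\ne\tau$, since
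otherwise $\omega=0$. Hence $\omega^*A_0\omega>0$ by \eqref{eq:near}.

Lemma \ref{lem:finsler}, applied on $\Pi\times\{|z|=1\}$, yields $\lambda$ with $A_0+\lambda A_1\succ0$.
By Theorem \ref{th:quillen} and the remark after it, there is one $r_1$ such that
$|z|^{2r_1}\omega^*(A_0+\lambda A_1)\omega$ is a sum of squared moduli of forms in $z$, for every tuple
in $\Pi$.

\smallskip\noindent\emph{Step 3. The certificate.}
Insert the tuple attached to $w$ and $s$, and multiply by $t(s)$. The last summand of $A_1$ annihilates
$\omega$. Writing $a=(z_1,\dots,z_n)/z_0$, we find that
\begin{equation}\label{eq:cert}
|z|^{2r_1}\Big(|z_0|^{2D}\,t(s)H_\tau(a,\bar a)+\lambda\,t(s)|z|^{2D-2d}|\ph(z)|^2
+\lambda\,\chi(z)\sum_j|h_j(s,z)|^2\Big)
\end{equation}
has a positive semidefinite Hermitian coefficient matrix $G(s)$ for every real $s$. Since $H_\tau$ is
affine in $\tau$, the product $t(s)H_\tau$ is linear in $w(s)$. Hence $G(s)$ is a polynomial in $s$ of
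degree at most $2k'$.

At $z=(1,b)$ with $b\in\partial B$, both $\ph$ and $\chi$ vanish, so \eqref{eq:cert} equals
$(1+|b|^2)^{r_1}\ell_b(w(s))$. By Theorem \ref{th:line}, applied to $\operatorname{Re}G(s)$, this is a
sum of squares of polynomials of degree at most $k'$ in $s$ and at most $r_1+D$ in $b$. After
multiplying by a power of $1+|b|^2$, we may take $r_0=\max\{r_1,D\}$.
\end{proof}

\subsection{Contact of order other than two}\label{sub:flat}

We first show that any semidefinite representation yields certificates that are polynomial in the
parameter.

\begin{lemma}\label{lem:poly}
Let $C$ be a closed convex cone such that $\cP_{2k}(C)$ is semidefinitely representable. Let
$\ell_\theta$ be a semialgebraic family of linear forms nonnegative on $C$, indexed by an open
semialgebraic set $\Theta$. Then $\Theta$ has a dense open semialgebraic subset, each connected component
$\Theta'$ of which carries a finite-dimensional space $W'$ of Nash functions with this property: for
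every $w\in\cC_{2k}(C)$, the function $\ell_\theta(w(s))$ on $\RR\times\Theta'$ is a sum of squares of
elements of $\RR[s]_k\otimes W'$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:factor} to the forms $w\mapsto\ell_\theta(w(y))$. The functions in the resulting
space $W$ are Nash on a dense open semialgebraic subset of $(-1,1)\times\Theta$. Choose $y_0$ such that
the slice of this subset at $y_0$ is dense in $\Theta$, and let $\Theta'$ be a component of the slice.
The germs of $W$ along $\{y_0\}\times\Theta'$ are filtered by their order of vanishing. So they have a
basis
\[
g_i(y,\theta)=(y-y_0)^{j_i}v_i(\theta)+O\big((y-y_0)^{j_i+1}\big)
\]
for which the functions $s^{j_i}v_i(\theta)$ are linearly independent. Let $W'$ be spanned by the $v_i$.

If $w\in\cC_{2k}(C)$, then $w((y-y_0)/\varepsilon)\in\cP_{2k}(C)$ for all $\varepsilon>0$. Put
$y=y_0+\varepsilon s$ in its certificate. This expresses $\ell_\theta(w(s))$ as a positive semidefinite
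quadratic form in the functions $\varepsilon^{-j_i}g_i(y_0+\varepsilon s,\theta)$, which converge to
$s^{j_i}v_i(\theta)$. By Lemma \ref{lem:limit}, it is a sum of squares in $\RR[s]\otimes W'$. The
polynomials being squared have degree at most $k$ in $s$, since leading terms cannot cancel.
\end{proof}

\begin{theorem}\label{th:flat}
Let $C\subset\RR^3$ be a closed convex semialgebraic cone with coordinates $(t,u_1,u_2)$. Suppose that,
near $(1,0,0)$, its slice $t=1$ is given by $u_2\ge\varphi(u_1)$, where
\[
\varphi(\theta)=c|\theta|^\rho+o(|\theta|^\rho),\qquad c>0,\quad\rho>1,\quad\rho\ne2 .
\]
Then $\cP_4(C)$ is not semidefinitely representable.
\end{theorem}
\begin{proof}
Put $a_1:=\kappa s^2(s^2-1)$ and
\[
(a_0,a_2):=\begin{cases}
\big(s^2(1+s^2),\ (s^2-1)^2\big)&\text{if }\rho>2,\\
\big((s^2-1)^2,\ s^2(1+s^2)\big)&\text{if }\rho<2.
\end{cases}
\]
Comparing orders at $0$, $\pm1$ and $\infty$, we see that $2c|a_1|^\rho\le a_0^{\rho-1}a_2$ on $\RR$ if
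$\kappa>0$ is small. For $\varepsilon>0$ consider
\[
w_\varepsilon=(t,u_1,u_2):=\big(a_0+M\varepsilon^\rho a_2,\ \varepsilon a_1,\ \varepsilon^\rho a_2\big).
\]
We have $t>0$ and $2c|u_1/t|^\rho\le u_2/t\le1/M$ on $\RR$. Hence, for a large fixed $M$, all
$w_\varepsilon$ belong to $\cC_4(C)$.

Since $\varphi$ is semialgebraic, $\varphi'(\theta)=c\rho\,\theta^{\rho-1}(1+o(1))$ as
$\theta\downarrow0$. For small $\theta>0$, the tangent form
$\ell_\theta:=u_2-\varphi(\theta)t-\varphi'(\theta)(u_1-\theta t)$ is nonnegative on $C$. As
$\varepsilon\to0$, pointwise on $\RR\times(0,\infty)$,
\[
\varepsilon^{-\rho}\ell_{\varepsilon\theta}(w_\varepsilon(s))\longrightarrow
F(s,\theta):=a_2(s)-c\rho\,a_1(s)\theta^{\rho-1}+c(\rho-1)a_0(s)\theta^\rho .
\]

Suppose that $\cP_4(C)$ is representable. Lemma \ref{lem:poly} gives a space $W'$ on some interval
$(0,\theta_0)$. By Puiseux expansion, it has a basis $v_\alpha(\theta)=\theta^\alpha(1+o(1))$ with distinct
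exponents $\alpha$. Apply Lemma \ref{lem:limit} to the functions
$s^j\varepsilon^{-\alpha}v_\alpha(\varepsilon\theta)$, $0\le j\le2$. We get
\[
F(s,\theta)=\sum_i\Big(\sum_\alpha q_{i\alpha}(s)\theta^\alpha\Big)^2,\qquad q_{i\alpha}\in\RR[s]_2 .
\]
At a real zero of $a_2$, the function $F$ is a multiple of $\theta^\rho$. Letting $\theta$ tend to $0$ and
to $\infty$ shows that $q_{i\alpha}$ vanishes there unless $\alpha=\rho/2$. At a real zero of $a_0$, the
function $F$ is constant in $\theta$, so $q_{i\alpha}$ vanishes there unless $\alpha=0$. Thus for
$\alpha\notin\{0,\rho/2\}$ the quadratic $q_{i\alpha}$ vanishes at $0$ and $\pm1$, and is zero. Only the
powers $1,\theta^{\rho/2},\theta^\rho$ can then occur in $F$. But $\theta^{\rho-1}$ occurs, and it is none of
these.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:exact} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Suppose that (i)
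fails. By convexity there are $b\in\partial B$ and a tangent vector $v\ne0$ with $v^T\nabla^2p(b)v=0$. Let
$C_0$ be the preimage of $C$ under
\[
(t,u_1,u_2)\mapsto\big(t,\ tb+u_1v+u_2\nabla p(b)\big).
\]
Near $(1,0,0)$, its slice $t=1$ is the epigraph of an analytic convex function $\varphi$ with
$\varphi(0)=\varphi'(0)=\varphi''(0)=0$. Since $\partial B$ contains no segment, $\varphi$ vanishes to a finite
even order $\rho\ge4$. By Theorem \ref{th:flat}, $\cP_4(C_0)$ is not representable. It is a linear preimage of
$\cP_4(C)$, so (iii) fails.
\end{proof}

\begin{cor}\label{cor:lp}
Let $k\ge4$.
\begin{enumerate}
\item[\upshape(i)] For $C=\{(t,u)\mid\|u\|_\rho\le t\}$ with $n\ge2$ and $1\le\rho\le\infty$, the set $\cP_k(C)$
is semidefinitely representable if and only if $\rho\in\{1,2,\infty\}$.
\item[\upshape(ii)] For the power cone
$C=\{(t,u_1,u_2)\mid t,u_2\ge0,\ |u_1|\le t^{1-\alpha}u_2^\alpha\}$ with $0<\alpha<1$, the set $\cP_k(C)$ is
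semidefinitely representable if and only if $\alpha=1/2$.
\end{enumerate}
\end{cor}
\begin{proof}
In the listed cases $C$ is defined by a linear matrix inequality, and Theorem \ref{th:line} applies. Both $C$
and $\cP_4(C)$ are linear sections of $\cP_k(C)$. For irrational exponents, $C$ is not semialgebraic. In the
remaining cases, apply Theorem \ref{th:flat} to the planar $\ell_\rho$ ball at the point $(1,0)$, or to the power
cone with $\rho=1/\alpha$.
\end{proof}

\subsection{More discussions}

Theorem \ref{th:exact} gives representations for every finite intersection of half-spaces and positively curved
bodies satisfying Assumption \ref{ass}. One might expect the curvature of the boundary pieces to be all that
matters, as in \cite{HN09}. This is false, and some condition on the other real points of $X$ is needed. Let
$\varphi(v):=|v|^2+v_1^3$ on $\RR^3$, and let
\[
B:=\{(v,h)\in\RR^3\times\RR\mid\varphi(v)\le h\le\tfrac1{50},\ v_1\ge-\tfrac14\}.
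\]
The last constraint is nowhere active on $B$, and $\nabla^2\varphi\succeq\frac12I$ where it holds. So $B$ is cut
off by a hyperplane from a nonsingular, positively curved piece of a hypersurface.

\begin{theorem}\label{th:cubic}
For the cone $C$ over this body, $\cP_6(C)$ is not semidefinitely representable.
\end{theorem}
\begin{proof}
Write $v=(v_1,v')$ and, for complex arguments too,
\[
\Delta(v,b):=\varphi(v)-\varphi(b)-\nabla\varphi(b)\cdot(v-b)
=(v_1-b_1)^2(1+v_1+2b_1)+\sum_{i=2}^3(v_i-b_i)^2 .
\]
Suppose that $\cP_6(C)$ is representable. Apply Lemma \ref{lem:poly} to the tangent forms
$h-\varphi(b)t-\nabla\varphi(b)\cdot(v-tb)$ with $|b|<1/10$. We obtain a connected open set $\Theta'$ and a space
$W'$. The functions in $W'$ are algebraic. So they are regular on an irreducible finite \'etale cover $Z$ of a
Zariski open set $\Omega\subset\CC^3$, with a distinguished sheet over $\Theta'\cap\Omega$. Choose
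$b^0\in\Theta'\cap\Omega$ such that $c:=(-(1+b^0_1)/2,\,b^0_2,\,b^0_3)$ also lies in $\Omega$. The matrix
$\nabla^2\varphi(c)$ is invertible.

The cubic surface $\Sigma:=\{\Delta(\cdot,c)=0\}\subset\CC^3$ is singular only at $c$, so it is normal. It has the
birational parametrization
\[
\gamma:\CC^2\to\Sigma,\qquad v_1=-1-2c_1-\eta_1^2-\eta_2^2,\qquad v'=c'+(v_1-c_1)\eta .
\]
We have $\gamma(0)=b^0$, and $\gamma$ maps the whole circle $O:=\{\eta_1^2+\eta_2^2=(1+3b^0_1)/2\}$ to $c$.

Let $Z_c$ be the connected component of the preimage of $\Sigma\cap\Omega$ in $Z$ that contains the distinguished
point over $b^0$. It is normal, hence irreducible. Its pullback $\widetilde Z$ by $\gamma$ is \'etale over
$\gamma^{-1}(\Omega)$ and birational to $Z_c$, so it is irreducible too. By Bertini's theorem
\cite[Th\'eor\`eme 6.3]{Jou}, the preimage in $\widetilde Z$ of a general plane conic is irreducible. Small real
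ellipses around $0$ are Zariski dense among conics. We choose one that has this property and meets $O$ in four
distinct, necessarily nonreal, points. Parametrize it by $\eta(s)$, with quadratic numerators and denominator
$1+s^2$, and let $s_1,\dots,s_4\in\CC$ be the parameters of the four points.

The map $\gamma$ is cubic, and $\varphi$ agrees with an affine function on $\Sigma$. Hence, with
$v(s):=\gamma(\eta(s))$, the curve $(1+s^2)^3\big(1,v(s),\varphi(v(s))\big)$ lies in $\cC_6(C)$. Therefore
\[
(1+s^2)^3\Delta(v(s),b)=\sum_ig_i(s,b)^2,\qquad g_i\in\RR[s]_3\otimes W',
\]
and this identity extends to $\CC\times Z$. Each $g_i$ vanishes at $b=v(s)$ for real $s$, on the distinguished
sheet. By irreducibility, it vanishes on the whole preimage of the ellipse in $\widetilde Z$. So for a point
$\tilde c\in Z_c$ over $c$, the cubic $g_i(\cdot,\tilde c)$ has the four roots $s_j$, and is zero. The differential
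of $\sum_ig_i^2$ at $\tilde c$ then vanishes for all $s$. This says that $\nabla^2\varphi(c)(v(s)-c)=0$ for all real
$s$, which is false.
\end{proof}

\begin{remark}
The order $r_0$ in Theorem \ref{th:exact} comes from compactness, and we have no explicit bound for it. Our
negative results use a denominator $t$ that depends on $x$. They do not decide whether every system of convex
polynomial inequalities over an interval, in the sense of \cite{GS}, is semidefinitely representable.
\end{remark}

\section{Exact SDP formulations of convex semi-infinite programs}\label{sec:opt}

Let $f$ be a convex function with a semidefinitely representable epigraph, for example a linear function or an
s.o.s-convex polynomial \cite{HN10}. With $\K$ as in \eqref{eq:K} and $\Lambda_r$ as in \eqref{eq:Lambda}, consider
\[
(\mathbf P)\quad f^*:=\inf_{x\in\K}f(x),\qquad\qquad(\mathbf P_r)\quad f_r^*:=\inf_{x\in\Lambda_r}f(x).
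\]
Each $(\mathbf P_r)$ is a semidefinite program (SDP), and $f^*_r\ge f^*_{r+1}\ge f^*$.

\begin{theorem}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[\upshape(i)] If $\partial B$ is positively curved and $r\ge r_0(p,k)$, then $(\mathbf P_r)$ and $(\mathbf P)$
have the same value and the same minimizers, for all $m$, $w$ and $f$.
\item[\upshape(ii)] Otherwise there is a compact set $\K$ of the form \eqref{eq:K}, with $k=4$, such that no
semidefinitely representable set $\Lambda$ satisfies $\inf_\Lambda f=\inf_\K f$ for all linear $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{th:exact}. For (ii), let $\K$ be the compact base $\int_St\,dy=1$ of $\cP_4(C)$,
written in affine coordinates on this hyperplane. A set $\Lambda$ as in (ii) would have closure $\K$. Closures of
representable sets are representable \cite{GN}, and so is the cone over a compact representable set. Then $\cP_4(C)$
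would be representable, contrary to Theorem \ref{th:main}.
\end{proof}

\begin{example}\label{ex:norm}
Consider constraints $\|u(x,y)\|_{(\varepsilon)}\le t(x,y)$, $y\in S$, for the norms
\[
\|u\|_{(\varepsilon)}^4:=u_1^4+u_2^4+\varepsilon(u_1^2+u_2^2)^2,\qquad\varepsilon\ge0 .
\]
All these quartics are s.o.s-convex. For each $\varepsilon>0$, every such problem $(\mathbf P)$ is a single SDP. For
$\varepsilon=0$, the system $\cP_4(C)$, which has fifteen unknowns, has no semidefinite representation.

In the other direction, let $g$ be a convex form of degree $d$ that is not s.o.s-convex \cite{AP}. For small
$\varepsilon>0$, the form $g+\varepsilon|u|^d$ is still not s.o.s-convex, because the s.o.s-convex cone is closed. Its
Hessian is positive definite away from $0$. So all systems \eqref{eq:K} in the norm it defines are semidefinitely
representable.
\end{example}

\end{document}
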